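# Winch-only swing cancellation for aerial transportation systems: a sharp time threshold for an ideal winch and the least stroke in slow level flight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multirotor with a variable-length cable has one more actuator than its fixed-length counterpart, yet the payload swing is normally still left to the rotors. This paper asks whether the rotors can fly a command planned for a rigid vehicle, without modification, while the winch alone removes the swing exactly. The nonlinear three-dimensional model is used, with upward thrust, a taut cable and the payload below the vehicle. First, the tension and the cable length are assumed to have no upper limit. If the thrust direction turns in two independent directions during an explicit time window, the winch connects any two swing states, and if that window is empty it cannot. For level rest-to-rest transfers that accelerate and then brake with an analytic attitude history, cancellation is possible if and only if the duration exceeds $2\sqrt{2m_QL_0/((m_Q+m_L)g)}$. Here $m_Q,m_L$ are the multirotor and payload masses and $L_0$ is the resting cable length. Then, for slow level transfers of fixed shape, the least vertical winch stroke is determined asymptotically. In a vertical plane it is $\pi L_0/4$ times the uncorrected residual swing divided by the total variation of the thrust slope. All commands are open-loop and assume an exact model.

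## 1. Introduction

Suspending cargo beneath a multirotor allows delivery without landing, but it adds a pendulum that must be at rest on arrival. The usual remedy is to change the motion of the carrier. Singer and Seering [1] filter the command of a flexible system, and Sreenath *et al.* [2] plan the multirotor motion through differential flatness. González-Resines *et al.* [3] design the trolley and hoist motions of a crane together. For a linear model with one flexible mode, Keppler [4] quantifies the time lost relative to a rigid body.

A winch makes the system redundant. Zeng *et al.* [5] track the payload position and the cable length simultaneously, and Franchi *et al.* [6] use the cable lengths to shape the paths of several carriers. Yu *et al.* [7] optimize online how a payload trajectory is shared between multirotor motion and cable extension. In their scheme the cable direction is governed by the thrust component normal to the cable. Their sharing problem suggests an extreme case: *if the rotors make no concession to the swing, can the winch do everything else?*

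Changing the length of a pendulum is known to damp it, as studied by Stilling and Szyszkowski [8] and, for cranes, by Abdel-Rahman and Nayfeh [9] and Hoffmann *et al.* [10]. Piccoli and Kulkarni [11] study time-optimal pumping. Closest to the present question, Ternovski *et al.* [12] characterize the minimum-time transfers between non-equilibrium rest angles of a planar pendulum with controlled length. Their pivot is fixed and, as they note, the hanging equilibrium then cannot be reached from any other state. These works do not give exact cancellation under a prescribed carrier command, and I am not aware of an earlier result that does.

This paper shows that the turning of the thrust, which causes the swing, also gives the winch the authority to remove it. There are two contributions.

1. For an ideal winch and upward thrust, an explicit time window decides controllability. When the thrust turns in two directions inside the window, one positive scalar input steers all four swing states globally and exactly (Theorem 1). When the window is empty, it does not (Theorem 2). This gives a sharp minimum duration for level transfers, independent of the distance flown (Corollary 1).
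2. For slow level transfers of fixed shape, exact cancellation needs only a vanishing vertical stroke and a nearly constant vertical cable force. The least stroke is found with its sharp constant (Theorem 3).

Section 2 formulates the problem. Sections 3 and 4 construct the winch commands for the two regimes, and Section 5 proves the theorems. Section 6 treats an example and the practical limitations, and Section 7 concludes.

## 2. Problem Statement

### 2.1 Notations

Bold letters denote vectors, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the supremum over time. The conjugate transpose is $(\cdot)^*$, and $\delta_s$ is the unit point mass at $s$. For a subspace $V\subset\mathbb R^2$, the $2\times2$ matrices with rows in $V$ form the space $\mathbb R^2\otimes V$. Measures converge weakly if their integrals against every continuous function converge.

### 2.2 Dynamic Model

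The model is that of [7]:
$$
\begin{aligned}
&m_L\ddot{\boldsymbol x}_L=f_L\boldsymbol q-m_Lg\boldsymbol e_3,\qquad
m_Q\ddot{\boldsymbol x}_Q=fR\boldsymbol e_3-f_L\boldsymbol q-m_Qg\boldsymbol e_3,\\
&\boldsymbol x_Q=\boldsymbol x_L-L\boldsymbol q,\qquad
\dot R=R\hat{\boldsymbol\Omega},\qquad
J\dot{\boldsymbol\Omega}=\boldsymbol\tau-\boldsymbol\Omega\times J\boldsymbol\Omega .
\end{aligned}
$$
Here $\boldsymbol x_Q,\boldsymbol x_L$ are the multirotor and payload positions, $L$ and $\boldsymbol q$ are the cable length and unit direction, and $R,\boldsymbol\Omega,J$ are the attitude, angular velocity and inertia. The rotors supply the thrust $f$ and torque $\boldsymbol\tau$, and the winch supplies the tension $-f_L$.

Let $M=m_Q+m_L$ and $\mu=m_Qm_L/M$. The center of mass satisfies $M\ddot{\boldsymbol x}_C=fR\boldsymbol e_3-Mg\boldsymbol e_3$. Hence $(\boldsymbol x_C,R)$ moves as a *rigid vehicle* of mass $M$ and inertia $J$, whatever the winch does. Write
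$$
\boldsymbol x_Q-\boldsymbol x_L=\begin{bmatrix}\boldsymbol y\\ z\end{bmatrix},\qquad
\frac{fR\boldsymbol e_3}{m_Q}=\beta\begin{bmatrix}\boldsymbol p\\ 1\end{bmatrix},\qquad
u=-\frac{f_L}{\mu L}.
$$
The vector $\boldsymbol y\in\mathbb R^2$ is the horizontal offset, $z$ is the *drop*, and $\boldsymbol p\in\mathbb R^2$ is the *thrust slope*. Subtracting the two accelerations gives, without approximation,
$$
\ddot{\boldsymbol y}+u\boldsymbol y=\beta\boldsymbol p,\qquad \ddot z+uz=\beta. \tag{1}
$$

Throughout, the rotor command is prescribed on $[0,T]$ and is **upright**. This means that $f$ and $\boldsymbol\tau$ are bounded and measurable, $f$ has a positive lower bound, and $\boldsymbol e_3^\top R\boldsymbol e_3>0$. Then $\beta$ lies between two positive constants and $\boldsymbol p\in C^1$.

### 2.3 Control Objective and Steering Window

A winch command $u$ is **admissible** if it is bounded and measurable, $u>0$ almost everywhere, and $z>0$ on $[0,T]$. Thus the cable is taut and the payload stays below the multirotor. The winch is ideal in that no further limit is imposed.

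The objective is to steer (1) from $(\boldsymbol y_0,\dot{\boldsymbol y}_0,z_0,\dot z_0)$ to $(\boldsymbol y_T,\dot{\boldsymbol y}_T,z_T,\dot z_T)$, where $z_0,z_T>0$. The pair $(\boldsymbol y,\dot{\boldsymbol y})$ is the *swing state*. An admissible command **cancels the swing** if both end states equal $(\boldsymbol 0,\boldsymbol 0,L_0,0)$. If the rigid vehicle moves from rest to rest, the whole system then does too.

With a slack cable the drop would obey $\ddot w=\beta$. Let $w^{\rm in}$ and $w^{\rm out}$ be the solutions of this equation with data $(z_0,\dot z_0)$ at $0$ and $(z_T,\dot z_T)$ at $T$, respectively. Since $\ddot z\le\beta$, both lie above $z$. It is therefore necessary that
$$
w^{\rm in}>0\quad\text{and}\quad w^{\rm out}>0\quad\text{on }[0,T]. \tag{2}
$$
This holds automatically when $\dot z_0=\dot z_T=0$.

The slack arc that touches zero at time $s$ is $w_s(t)=\int_s^t(t-t')\beta(t')\,dt'\ge0$. Define the **steering window**
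$$
\mathcal W=\{s\in(0,T):\ w_s(0)>z_0,\ \ w_s(T)>z_T\}.
$$
It is an open interval, possibly empty. A command is **level** if $\beta\equiv\gamma:=Mg/m_Q$, so that the center of mass has no vertical acceleration. In that case
$$
\mathcal W=\Big(\sqrt{2z_0/\gamma},\ \ T-\sqrt{2z_T/\gamma}\Big). \tag{3}
$$

## 3. Winch Command Design

In this section, (2) holds and $V\ne\{0\}$ is a subspace of $\mathbb R^2$ containing every $\boldsymbol p(t)$ and the four horizontal boundary vectors. It is assumed that $\{\dot{\boldsymbol p}(t):t\in\mathcal W\}$ spans $V$.

At an instant when $z=0$, a tension pulse changes the horizontal motion and leaves the vertical motion alone. The design first creates finitely many such instants, then selects the pulses, and finally restores $z>0$ and $u>0$.

### 3.1 Reference Drop

Take *touch times* $s_0<\dots<s_k$ in $\mathcal W$ and set
$$
\bar z=\begin{cases}
\min(w^{\rm in},w_{s_0})&\text{on }[0,s_0],\\
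\min(w_{s_j},w_{s_{j+1}})&\text{on }[s_j,s_{j+1}],\\
\min(w_{s_k},w^{\rm out})&\text{on }[s_k,T].
\end{cases}
$$
On each interval, the first arc minus the second is affine, negative at the left end and positive at the right end. On the two outer intervals this follows from (2) and the definition of $\mathcal W$. Each interval therefore contains exactly one corner $a$, where $\dot{\bar z}$ falls by some $m>0$. The function $\bar z$ meets the vertical boundary data. It is positive except at the touch times, where $\bar z=\dot{\bar z}=0$.

Put $\bar\nu=\beta-\ddot{\bar z}=\sum m\delta_a$ and $\bar u=\bar\nu/\bar z$, taken to be zero near the touch times. Then $\ddot{\bar z}+\bar u\bar z=\beta$.

Call $[s_j,s_{j+1}]$ a *hump*, and let $\ell=a-s_j$, $\ell'=s_{j+1}-a$ and $\kappa=m/\bar z(a)$. Strict convexity on both sides of $a$ gives $\bar z(a)/\ell<\dot{\bar z}(a^-)$ and $\bar z(a)/\ell'<-\dot{\bar z}(a^+)$. Adding these yields $\kappa>1/\ell+1/\ell'$. The transition matrix of $\ddot\phi+\bar u\phi=0$ across the hump is therefore
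$$
\begin{bmatrix}1-\kappa\ell'&\ell+\ell'-\kappa\ell\ell'\\-\kappa&1-\kappa\ell\end{bmatrix}
=:-\begin{bmatrix}A_j&B_j\\C_j&D_j\end{bmatrix},\qquad A_j,B_j,D_j>0. \tag{4}
$$
Since $B_j\ne0$, a solution on a hump is determined by its two end values, which are arbitrary.

### 3.2 Touch Time Selection

For $2\le j\le k-2$, let $\psi_j$ be the continuous function that equals $1$ at $s_j$, vanishes outside $(s_{j-1},s_{j+1})$, and solves $\ddot\psi+\bar u\psi=0$ inside each of the two adjacent humps. Define
$$
\boldsymbol d_j=\int_0^T\psi_j\,\beta\,\boldsymbol p\,dt\in V .
$$
Let $N=2\dim V$ and $k=7N-3$. The indices $j_i=7i-5$, $i=1,\dots,N$, are called *main*.

**Lemma 1.** *The touch times can be chosen so that $\boldsymbol d_{j_1},\dots,\boldsymbol d_{j_N}$ span $V$ even after any one of them is removed.*

**Proof.** Inside a hump, $\frac{d}{dt}(\dot{\bar z}\psi_j-\bar z\dot\psi_j)=\beta\psi_j$. Hence $\beta\psi_j$ has integral zero over each hump. On each adjacent hump, $\psi_j$ is piecewise linear with one corner and has end values $0$ and $1$. It must therefore be negative at the corner, and it changes sign exactly once.

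It follows that $K(t)=\int_{s_{j-1}}^t\beta\psi_j$ vanishes at $s_{j-1}$, $s_j$ and $s_{j+1}$, and is negative inside the left hump. On the right hump, $0\le K\le\|\beta\|_\infty(s_{j+1}-s_j)$. Integration by parts gives
$$
\boldsymbol d_j=\int_{s_{j-1}}^{s_j}|K|\,\dot{\boldsymbol p}\,dt+O\big((s_{j+1}-s_j)^2\big).
$$
The first term does not depend on $s_{j+1}$. Given $t\in\mathcal W$, choose a short left hump near $t$ and then a much shorter right hump. This makes a positive multiple of $\boldsymbol d_j$ as close as desired to $\dot{\boldsymbol p}(t)$.

Now choose $\dim V$ times in $\mathcal W$ at which the vectors $\dot{\boldsymbol p}$ form a basis of $V$, and a second time close to each. These $N$ vectors have the required property, which is open and unaffected by rescaling the vectors. Place disjoint triples $s_{j_i-1}<s_{j_i}<s_{j_i+1}$ near the $N$ times as above. Complete the list with four touch times between successive triples, one before the first, and one after the last. ∎

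The corners are now rounded. Replace each $m\delta_a$ in $\bar\nu$ by a smooth bump of mass $m$ that is symmetric about $a$ and positive exactly on a short open interval. The mass and first moment are preserved, so $\bar z$ changes only on these intervals. As they shrink, $\bar z$ converges uniformly and $\bar u=\bar\nu/\bar z$ converges weakly. By Appendix A, the inequalities in (4) and the conclusion of Lemma 1 persist for narrow bumps.

Fix such bumps. From now on $\bar z,\bar\nu,\bar u,A_j,B_j,D_j,\psi_j,\boldsymbol d_j$ refer to the rounded reference.

### 3.3 Tension Pulse Design

Consider the commands
$$
u_{\boldsymbol c}=\bar u+\sum_{j=1}^{k-1}c_j\delta_{s_j},\qquad c_j>0 .
$$
The terminal state depends nonlinearly on $\boldsymbol c$. The terminal condition becomes linear when the pulses are encoded by a plane polygon, using the classical correspondence between polygons and second-order difference equations (see [13]).

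Call $\boldsymbol n_0,\dots,\boldsymbol n_k\in\mathbb R^2$ a **feasible polygon** if
$$
\det(\boldsymbol n_j,\boldsymbol n_{j+1})=B_j,\qquad \boldsymbol n_j^\top\boldsymbol n_{j+1}>0\qquad(0\le j<k). \tag{5}
$$
Let $\boldsymbol\phi:[0,T]\to\mathbb R^2$ be the continuous function with $\boldsymbol\phi(s_j)=\boldsymbol n_j$ that solves $\ddot{\boldsymbol\phi}+\bar u\boldsymbol\phi=\boldsymbol 0$ away from $s_1,\dots,s_{k-1}$. It depends linearly on the vertices. The matrix (4) has determinant one, and it gives
$$
\dot{\boldsymbol\phi}(s_j^-)-\dot{\boldsymbol\phi}(s_j^+)
=\frac{\boldsymbol n_{j-1}}{B_{j-1}}+\frac{\boldsymbol n_{j+1}}{B_j}
+\Big(\frac{D_{j-1}}{B_{j-1}}+\frac{A_j}{B_j}\Big)\boldsymbol n_j .
$$
By (5), the right side has zero determinant with $\boldsymbol n_j$ and positive inner product with it. It thus equals $c_j\boldsymbol n_j$, where $c_j>0$ depends continuously on the polygon. With these pulses, $\ddot{\boldsymbol\phi}+u_{\boldsymbol c}\boldsymbol\phi=\boldsymbol 0$ on $[0,T]$. The Wronskian is constant, and evaluating it at $s_j^+$ gives $\det(\boldsymbol\phi,\dot{\boldsymbol\phi})=-1$.

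Let $\boldsymbol y$ solve (1) under $u_{\boldsymbol c}$ from the given initial data, and define the terminal defect
$$
E=\boldsymbol\phi(T)\big(\dot{\boldsymbol y}(T)-\dot{\boldsymbol y}_T\big)^\top-\dot{\boldsymbol\phi}(T)\big(\boldsymbol y(T)-\boldsymbol y_T\big)^\top. \tag{6}
$$
Since $\boldsymbol\phi(T)$ and $\dot{\boldsymbol\phi}(T)$ are independent, the horizontal target is reached exactly when $E=0$. Integrating $\frac{d}{dt}(\boldsymbol\phi\dot{\boldsymbol y}^\top-\dot{\boldsymbol\phi}\boldsymbol y^\top)=\beta\boldsymbol\phi\boldsymbol p^\top$ yields
$$
\begin{aligned}
E&=\int_0^T\beta\boldsymbol\phi\boldsymbol p^\top dt+\boldsymbol\phi(0)\dot{\boldsymbol y}_0^\top-\dot{\boldsymbol\phi}(0)\boldsymbol y_0^\top-\boldsymbol\phi(T)\dot{\boldsymbol y}_T^\top+\dot{\boldsymbol\phi}(T)\boldsymbol y_T^\top\\
&=\sum_{j=0}^k\boldsymbol n_j\boldsymbol d_j^\top .
\end{aligned}\tag{7}
$$
For $2\le j\le k-2$, the $\boldsymbol d_j$ are those of Section 3.2. The remaining four lie in $V$, absorb the boundary terms, and do not depend on the polygon.

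**Lemma 2.** *There are a closed ball $\mathcal B\subset\mathbb R^2\otimes V$ of radius $b>0$ about the origin, a number $\Lambda>0$, and a continuous family of feasible polygons indexed by $X\in\mathcal B$, such that $\|E(X)/\Lambda-X\|\le b/2$.*

**Proof.** By Lemma 1, each $\boldsymbol d_{j_i}$ is a combination of the others. A generic combination of these relations gives $\sum_i\lambda_i\boldsymbol d_{j_i}=\boldsymbol 0$ with every $\lambda_i\ne0$. Since the $\boldsymbol d_{j_i}$ span $V$, there are affine maps $\boldsymbol\xi_i(X)\in\mathbb R^2$ with
$$
\sum_i\boldsymbol\xi_i(X)\boldsymbol d_{j_i}^\top=X,\qquad \boldsymbol\xi_i(0)=[\lambda_i,0]^\top .
$$
At $X=0$, the counterclockwise angle $\Theta_i$ from $\boldsymbol\xi_i$ to $\boldsymbol\xi_{i+1}$ can be taken to be $\pi$ or $2\pi$. Choose $b$ so small that on $\mathcal B$ no $\boldsymbol\xi_i$ vanishes and each $\Theta_i$ is continuous with values in $[3,7]$. Set $\boldsymbol n_{j_i}=\Lambda\boldsymbol\xi_i(X)$, with $\Lambda$ large.

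It remains to supply the other vertices. Let $r_j=\|\boldsymbol n_j\|$, and let $\alpha_j$ be the angle from $\boldsymbol n_j$ to $\boldsymbol n_{j+1}$. Condition (5) reads
$$
r_jr_{j+1}\sin\alpha_j=B_j,\qquad 0<\alpha_j<\pi/2 .
$$
Relabel the indices from one main vertex to the next as $0,\dots,7$. Put $r_1=1$ and $\alpha_1=\dots=\alpha_5=\alpha\in[\frac12,\frac32]$. This determines $r_2,\dots,r_6$ as smooth positive functions of $\alpha$ that do not involve $\Lambda$. The two remaining angles are
$$
\alpha_0=\arcsin\frac{B_0}{\Lambda\|\boldsymbol\xi_i\|},\qquad
\alpha_6=\arcsin\frac{B_6}{r_6(\alpha)\Lambda\|\boldsymbol\xi_{i+1}\|}.
$$
The chain arrives at the next main vertex if $\alpha=(\Theta_i-\alpha_0-\alpha_6)/5$. The quantities $\alpha_0$, $\alpha_6$ and $\partial\alpha_6/\partial\alpha$ are uniformly $O(1/\Lambda)$. For large $\Lambda$, the right side is therefore a contraction of $[\frac12,\frac32]$, and its fixed point is continuous in $X$.

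Returning to the original indices, complete the two ends by taking $r_1=r_{k-1}=1$ and $\alpha_0=\alpha_{k-1}=\pi/4$. Condition (5) then determines $\alpha_1$, $\alpha_{k-2}$, $r_0$ and $r_k$.

All vertices other than the main ones are bounded independently of $\Lambda$ and $X$. Hence (7) gives $E(X)=\Lambda X+O(1)$, and it suffices to take $\Lambda$ large. ∎

### 3.4 Taut-Cable Realization

**Lemma 3.** *Let $\boldsymbol c$ range over a compact subset of $[0,\infty)^{k-1}$. For all small $\varepsilon>0$ there are continuous positive commands $u_{\varepsilon,\boldsymbol c}$, depending continuously on $\boldsymbol c$, whose drop is positive and meets the vertical data at both ends. If $\varepsilon_n\to0$ and $\boldsymbol c_n\to\boldsymbol c$, then $u_{\varepsilon_n,\boldsymbol c_n}\to u_{\boldsymbol c}$ weakly.*

**Proof.** The set $\{\bar\nu=0\}$ consists of disjoint closed intervals: one containing $0$, one containing $T$, and one around each $s_j$. Choose smooth cutoffs $\chi_{\rm in},\chi_{\rm out},\chi_j$ with disjoint supports, each equal to $1$ on a neighborhood of its interval. Let $\varpi_\varepsilon\ge0$ be an even mollifier supported in $[-\varepsilon,\varepsilon]$, and let $G_\varepsilon=\varpi_\varepsilon*\frac12|\cdot|$. With $c_0=c_k=0$, define
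$$
\zeta=-\chi_{\rm in}\frac{t^2}{2}-\chi_{\rm out}\frac{(T-t)^2}{2}
+\sum_{j=0}^k\chi_j\Big[1-\frac{(t-s_j)^2}{2}-c_jG_\varepsilon(t-s_j)\Big],
$$
$$
z=\bar z+\varepsilon\zeta,\qquad \nu=\bar\nu-\varepsilon\ddot\zeta,\qquad u_{\varepsilon,\boldsymbol c}=\nu/z .
$$
Then $\ddot z=\beta-\nu$, and $z$ has the same boundary data as $\bar z$.

On the neighborhoods where a cutoff equals $1$, one has $-\ddot\zeta\ge1$. On the remaining compact set, $\bar\nu$ has a positive minimum and $\ddot\zeta$ is uniformly bounded. Thus $\nu>0$ for small $\varepsilon$. Similarly, $\zeta\ge\frac12$ on fixed small neighborhoods of the touch times, and $\bar z$ has a positive minimum outside them. Thus $z>0$.

Outside these last neighborhoods, $u_{\varepsilon,\boldsymbol c}\to\bar u$ uniformly. Near $s_j$,
$$
u_{\varepsilon,\boldsymbol c}=\frac{1}{\zeta+\bar z/\varepsilon}+\frac{c_j\varpi_\varepsilon(t-s_j)}{\zeta+\bar z/\varepsilon}.
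$$
The first term is at most $2$ and tends to zero for $t\ne s_j$. On the support of the second, $\bar z=O(\varepsilon^2)$, so the denominator is $1+O(\varepsilon)$. The second term therefore converges weakly to $c_j\delta_{s_j}$. ∎

## 4. Small-Stroke Generator

The commands of Section 3 raise the payload almost to the height of the vehicle. For slow transfers a much gentler command is available. Consider level commands with
$$
\boldsymbol p(t)=\bar p\,\boldsymbol P(t/T). \tag{8}
$$
The shape $\boldsymbol P:[0,1]\to\mathbb R^2$ is fixed and not identically zero, $\boldsymbol P'$ is Lipschitz, and $\boldsymbol P,\boldsymbol P'$ vanish at both ends. The amplitude $\bar p>0$ is arbitrary and may depend on $T$. Let $V_{\mathbb C}\subset\mathbb C^2$ be the complex span of the values of $\boldsymbol P$.

Let $\omega=\sqrt{\gamma/L_0}$. If the payload starts at rest and the winch simply holds $z\equiv L_0$, the **residual swing** is
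$$
\boldsymbol\rho_T=\big(\boldsymbol y(T)+\mathrm i\,\dot{\boldsymbol y}(T)/\omega\big)/L_0\in V_{\mathbb C}.
$$
It is measured in the norm
$$
\|\boldsymbol v\|_{p}=\min\Big\{\|h\|_\infty:\ h:[0,T]\to\mathbb C,\ \int_0^Th\,\dot{\boldsymbol p}\,dt=\boldsymbol v\Big\}
=\max_{\boldsymbol 0\ne\boldsymbol\lambda\in V_{\mathbb C}}\frac{\operatorname{Re}\boldsymbol\lambda^*\boldsymbol v}{\int_0^T|\boldsymbol\lambda^*\dot{\boldsymbol p}|\,dt}. \tag{9}
$$
To justify (9), note that $\mathcal Z=\{\int h\dot{\boldsymbol p}\,dt:|h|\le1\}$ is compact, convex and invariant under multiplication by unit complex numbers. Its support function is $\int|\boldsymbol\lambda^*\dot{\boldsymbol p}|\,dt$. This is positive for nonzero $\boldsymbol\lambda\in V_{\mathbb C}$, because $\boldsymbol p(0)=\boldsymbol 0$.

A choice of $z$ determines $u$, and $\boldsymbol y$ is then proportional to $\bar p$. Neither $\|\boldsymbol\rho_T\|_p$ nor the set of drops that cancel the swing depends on $\bar p$. We may thus take $\bar p=1$, which makes $\mathcal Z$ independent of $T$, and choose units in which $L_0=\gamma=1$.

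Write $z=1+\zeta$ and introduce the complex swing error
$$
\boldsymbol\sigma=\boldsymbol y/z-\boldsymbol p+\mathrm i\,(z\dot{\boldsymbol y}-\dot z\boldsymbol y-\dot{\boldsymbol p}).
$$
From (1), $\frac{d}{dt}(z\dot{\boldsymbol y}-\dot z\boldsymbol y)=z\boldsymbol p-\boldsymbol y$. This gives the exact error dynamics
$$
\dot{\boldsymbol\sigma}=-\mathrm i\boldsymbol\sigma-\mathrm i\ddot{\boldsymbol p}+(z^{-2}-1)(\dot{\boldsymbol p}+\operatorname{Im}\boldsymbol\sigma)-\mathrm i\zeta\operatorname{Re}\boldsymbol\sigma,\qquad\boldsymbol\sigma(0)=\boldsymbol 0. \tag{10}
$$
Put $\boldsymbol S_\zeta=e^{\mathrm it}\boldsymbol\sigma$. An admissible drop with $\zeta=\dot\zeta=0$ at both ends cancels the swing exactly when $\boldsymbol S_\zeta(T)=\boldsymbol 0$. For $\zeta=0$,
$$
\boldsymbol S_0(t)=-\frac{\mathrm i}{T}\int_0^{t/T}e^{\mathrm iTx}\boldsymbol P''(x)\,dx,\qquad \boldsymbol S_0(T)=e^{\mathrm iT}\boldsymbol\rho_T. \tag{11}
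$$
The Riemann–Lebesgue lemma holds uniformly in the upper limit. Hence $\eta_T:=T\|\boldsymbol S_0\|_\infty\to0$, and in particular $\|\boldsymbol\rho_T\|_p=o(1/T)$.

Suppose that $T\ge10$ and $\|\zeta\|_\infty\le\Delta\le1/T$. Then $|z^{-2}-1|\le3\Delta$ and $|z^{-2}-1+2\zeta|\le4\Delta^2$. With $\Upsilon=\int_0^1\|\boldsymbol P'\|\,dx$, Gronwall's inequality applied to (10) gives
$$
\|\boldsymbol S_\zeta\|_\infty\le e^4(\eta_T/T+3\Delta\Upsilon). \tag{12}
$$
Define $\mathcal J\zeta=2\int_0^Te^{\mathrm it}\zeta\dot{\boldsymbol p}\,dt$. Integrating (10) and using (12) yields
$$
\|\boldsymbol S_\zeta(T)-\boldsymbol S_0(T)+\mathcal J\zeta\|
\le4\Delta^2\Upsilon+4\Delta T\|\boldsymbol S_\zeta\|_\infty\le C\Delta(\eta_T+\Delta T), \tag{13}
$$
where $C$ depends only on $\boldsymbol P$. No derivative of $\zeta$ enters this estimate.

The generator approximately inverts $\mathcal J$ by smoothed square waves at the pendulum frequency. It uses the standard averaging formula, valid for continuous $F$ that is $2\pi$-periodic in $\theta$:
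$$
\lim_{T\to\infty}\int_0^1F(x,Tx)\,dx=\frac1{2\pi}\int_0^1\!\!\int_0^{2\pi}F(x,\theta)\,d\theta\,dx. \tag{14}
$$

**Lemma 4.** *Let $\varepsilon>0$. For all large $T$ there are $\zeta_{\boldsymbol v}\in C_c^\infty(0,T)$, depending continuously on $\boldsymbol v\in\mathcal Z$, such that*
$$
|\zeta_{\boldsymbol v}|\le1,\qquad|\dot\zeta_{\boldsymbol v}|+|\ddot\zeta_{\boldsymbol v}|\le C_\varepsilon,\qquad\big\|\tfrac\pi4\mathcal J\zeta_{\boldsymbol v}-\boldsymbol v\big\|_p\le3\varepsilon,
$$
*where $C_\varepsilon$ does not depend on $T$ or $\boldsymbol v$.*

**Proof.** Cover $\mathcal Z$ by finitely many open $\varepsilon$-balls of the norm (9), with centers $\boldsymbol v_j=\int_0^1h_j\boldsymbol P'\,dx$ and $|h_j|\le1$. The square wave $H=|h_j(x)|\operatorname{sgn}\cos(\theta-\arg h_j(x))$ satisfies $\frac14\int_0^{2\pi}e^{\mathrm i\theta}H\,d\theta=h_j(x)$.

Approximate $H$ in $L^1$ by a smooth $H_j$ that is periodic in $\theta$, compactly supported in $x\in(0,1)$, and bounded by $1$. Do this so that $\frac14\iint e^{\mathrm i\theta}H_j\boldsymbol P'\,d\theta\,dx$ is within $\varepsilon$ of $\boldsymbol v_j$. By (14), the function $\zeta_j(t)=H_j(t/T,t)$ satisfies $\|\frac\pi4\mathcal J\zeta_j-\boldsymbol v_j\|_p\le2\varepsilon$ for large $T$. Finally, let $\zeta_{\boldsymbol v}$ be the convex combination of the $\zeta_j$ given by a partition of unity subordinate to the cover. ∎

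## 5. Controllability Analysis

The two sides of the time threshold are proved first, followed by the stroke law.

**Theorem 1.** *Consider an upright rotor command and vertical data satisfying (2). Let $V\ne\{0\}$ be a subspace of $\mathbb R^2$ that contains every $\boldsymbol p(t)$ and is spanned by $\{\dot{\boldsymbol p}(t):t\in\mathcal W\}$. Then, for all $\boldsymbol y_0,\dot{\boldsymbol y}_0,\boldsymbol y_T,\dot{\boldsymbol y}_T\in V$, a continuous, strictly positive, admissible winch command performs the transfer exactly.*

*In particular, if $\dot{\boldsymbol p}$ takes two independent values in $\mathcal W$, the winch connects any two swing states.*

**Proof.** Let $\boldsymbol c(X)$ and $\boldsymbol\phi_X$ come from the polygons of Lemma 2. Apply the command $u_{\varepsilon,\boldsymbol c(X)}$ of Lemma 3, which is admissible and meets the vertical target. The corresponding horizontal solution stays in $V$. Define $E_\varepsilon(X)\in\mathbb R^2\otimes V$ by (6), using this solution together with the unchanged function $\boldsymbol\phi_X$.

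By Lemma 3 and Appendix A, $E_\varepsilon$ is continuous, and $E_{\varepsilon_n}(X_n)\to E(X)$ whenever $\varepsilon_n\to0$ and $X_n\to X$. Since $\mathcal B$ is compact, $E_\varepsilon\to E$ uniformly. For small $\varepsilon$, Lemma 2 then shows that
$$
X\mapsto X-E_\varepsilon(X)/\Lambda
$$
maps $\mathcal B$ into itself. Brouwer's fixed-point theorem gives an $X$ with $E_\varepsilon(X)=0$. Since $\boldsymbol\phi_X(T)$ and $\dot{\boldsymbol\phi}_X(T)$ are independent, the horizontal target is reached. ∎

A command is of **accelerate–brake type** if, for some $\boldsymbol\lambda\in\mathbb R^2$ and $s\in(0,T)$, the function $\boldsymbol\lambda^\top\boldsymbol p$ is nonnegative before $s$, nonpositive after $s$, and not identically zero.

**Theorem 2.** *Consider an upright rotor command with $\mathcal W=\emptyset$. Let an admissible winch command take the drop from $z_0$ to $z_T$, starting from $\boldsymbol y(0)=\dot{\boldsymbol y}(0)=\boldsymbol 0$. Then:*

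1. *$\|\boldsymbol y(T)\|\le\int_0^T(T-t)\beta\|\boldsymbol p\|\,dt$, so not every swing state is reachable;*
2. *if the rotor command is of accelerate–brake type, then $(\boldsymbol y(T),\dot{\boldsymbol y}(T))\ne(\boldsymbol 0,\boldsymbol 0)$.*

**Proof.** Let $\ddot w=\beta$, $w(0)=z_0$ and $w(T)=z_T$. If $w$ had a negative minimum at some $s$, then $w_s=w-w(s)$ would give $s\in\mathcal W$. Thus $w\ge0$, and by strict convexity $w$ has at most one zero. The function $\psi=z-w$ is concave and vanishes at both ends, so
$$
\psi\ge0,\qquad\ddot\psi+u\psi=-uw .
$$

The classical comparison argument for disconjugacy [14] now applies. Suppose that a nonzero solution of $\ddot\phi+u\phi=0$ has consecutive zeros $t_1<t_2$ in $[0,T]$, and take $\phi>0$ between them. Then
$$
0\le\psi(t_1)\dot\phi(t_1)-\psi(t_2)\dot\phi(t_2)=\int_{t_1}^{t_2}(\ddot\psi+u\psi)\phi\,dt=-\int_{t_1}^{t_2}uw\phi\,dt<0,
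$$
which is impossible. Consequently, the solution $\phi_s$ with $\phi_s(s)=0$ and $\dot\phi_s(s)=1$ has the sign of $t-s$ throughout $[0,T]$.

It is concave for $t>s$, so $0\le\phi_s(T)\le T-s$. Statement 1 follows from $\boldsymbol y(T)=\int_0^T\phi_s(T)\beta(s)\boldsymbol p(s)\,ds$.

For statement 2, let $s$ be the switching time. If the terminal swing state were zero, two integrations by parts would give $\int_0^T\beta\phi_s\boldsymbol\lambda^\top\boldsymbol p\,dt=0$. However, the integrand is nonpositive, and it is negative on a set of positive measure. ∎

**Corollary 1.** *Consider a level upright command with $\boldsymbol p(0)=\boldsymbol 0$ and $\boldsymbol p\not\equiv\boldsymbol 0$, and let*
$$
T_\star=2\sqrt{\frac{2m_QL_0}{(m_Q+m_L)g}} .
$$

1. *If $T>T_\star$ and $\boldsymbol p$ is real-analytic, an ideal winch can cancel the swing.*
2. *If $T\le T_\star$ and the command is of accelerate–brake type, no admissible winch command cancels the swing.*

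**Proof.** By (3), $\mathcal W\ne\emptyset$ exactly when $T>T_\star$. Statement 2 thus follows from Theorem 2. For statement 1, let $V$ be the span of the values of $\boldsymbol p$. If $\boldsymbol\lambda\in V$ is orthogonal to $\dot{\boldsymbol p}$ on $\mathcal W$, analyticity gives $\boldsymbol\lambda^\top\boldsymbol p\equiv\boldsymbol\lambda^\top\boldsymbol p(0)=0$, so $\boldsymbol\lambda=\boldsymbol 0$. Hence Theorem 1 applies. ∎

**Remark 1.** Analyticity serves only to verify the spanning condition. For a transfer in a vertical plane, it is enough that the tilt is not constant on $\mathcal W$. Some turning is indispensable. If $\boldsymbol\lambda^\top\dot{\boldsymbol p}\equiv0$, then $\boldsymbol\lambda^\top(\boldsymbol y-z\boldsymbol p)$ solves $\ddot\phi+u\phi=0$, so its state cannot pass from nonzero to zero. This is the fixed-pivot obstruction mentioned in the Introduction.

**Remark 2.** Every rest-to-rest motion of the suspended system induces one of the rigid vehicle. Suppose that a rigid rest-to-rest command is optimal for a cost and constraints involving only $(f,\boldsymbol\tau,T)$, such as flight time or rotor energy. If it meets the hypotheses of Theorem 1, it is also optimal for the suspended system with an ideal winch.

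**Remark 3.** With the drop held at $L_0$, a level rest-to-rest transfer of accelerate–brake type needs $\omega T>2\pi$, however the thrust is shaped. Indeed, for $\omega=1$ the function $\boldsymbol\lambda^\top\boldsymbol p$ must be orthogonal to $1$, $\cos t$ and $\sin t$, and hence to $\sin\frac t2\sin\frac{s-t}2$. This product has the sign of $s-t$ when $0<t<T\le2\pi$. By comparison, $\omega T_\star=2\sqrt2$, which is about $45\%$ of one pendulum period.

For slow transfers, let $\Delta_T$ be the infimum of the *vertical stroke* $\|z-L_0\|_\infty$ over all admissible commands that cancel the swing.

**Theorem 3.** *For level commands of the form (8), as $T\to\infty$ and uniformly in the amplitude $\bar p$,*
$$
\Delta_T=\Big(\frac\pi4+o(1)\Big)L_0\|\boldsymbol\rho_T\|_p=o(1/T).
$$
*For a transfer in a vertical plane this reads*
$$
\frac{\Delta_T}{L_0}=\Big(\frac\pi4+o(1)\Big)\frac{\|\boldsymbol\rho_T\|}{\int_0^T\|\dot{\boldsymbol p}\|\,dt}.
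$$
*A stroke within any fixed factor greater than one of $\Delta_T$ is achieved, for large $T$, by commands that satisfy the following uniformly in time:*

- *the vertical cable force is $m_Lg\,(1+o(1/T))$;*
- *$\dot z=o(1/T)$;*
- *the cable follows the thrust direction, with $\|\boldsymbol y/z-\boldsymbol p\|=\bar p\cdot o(1/T)$.*

**Proof.** Use the normalization of Section 4. If $\boldsymbol\rho_T=\boldsymbol 0$, then $z\equiv1$ cancels the swing, so assume $\boldsymbol\rho_T\ne\boldsymbol 0$.

*Lower bound.* Let $\zeta$ cancel the swing, and put $\Delta=\|\zeta\|_\infty$. Since $\pi/4<1$, only the case $\Delta\le\|\boldsymbol\rho_T\|_p=o(1/T)$ needs attention. For unit $\boldsymbol\lambda\in V_{\mathbb C}$, formula (14) gives
$$
\operatorname{Re}\boldsymbol\lambda^*\mathcal J\zeta\le2\Delta\int_0^1\big|\operatorname{Re}\big(e^{\mathrm iTx}\boldsymbol\lambda^*\boldsymbol P'\big)\big|\,dx
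=\Big(\frac4\pi+o(1)\Big)\Delta\int_0^1|\boldsymbol\lambda^*\boldsymbol P'|\,dx .
$$
The $o(1)$ is uniform in $\boldsymbol\lambda$, because the integrals are equi-Lipschitz on the unit sphere and their limit has a positive minimum. By (9), $\|\mathcal J\zeta\|_p\le(4/\pi+o(1))\Delta$. Inserting $\boldsymbol S_\zeta(T)=\boldsymbol 0$ into (13) now yields
$$
\|\boldsymbol\rho_T\|_p\le\big(4/\pi+o(1)\big)\Delta,
$$
uniformly in $\zeta$.

*Upper bound.* Fix $0<\varepsilon<\frac14$, take the family of Lemma 4, and set
$$
\Delta=\frac{\pi\|\boldsymbol\rho_T\|_p}{4(1-4\varepsilon)}=o(1/T).
$$
For large $T$, every drop $z=1+\Delta\zeta_{\boldsymbol v}$ has $z>0$ and $u=(1-\ddot z)/z>0$, and is therefore admissible. By (13) and Lemma 4,
$$
\Big\|\boldsymbol v+\frac{\pi}{4\Delta}\boldsymbol S_{\Delta\zeta_{\boldsymbol v}}(T)\Big\|_p
\le\frac{\pi\|\boldsymbol\rho_T\|_p}{4\Delta}+\Big\|\boldsymbol v-\frac\pi4\mathcal J\zeta_{\boldsymbol v}\Big\|_p+o(1)\le1-\varepsilon+o(1).
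$$
For large $T$, the vector on the left thus defines a continuous map of $\mathcal Z$ into itself. At a Brouwer fixed point, $\boldsymbol S_{\Delta\zeta_{\boldsymbol v}}(T)=\boldsymbol 0$, so the swing is cancelled exactly. Since $\varepsilon$ is arbitrary, the upper bound follows.

The planar formula is (9) with $\dim V_{\mathbb C}=1$. In physical units the vertical cable force is $\mu(\gamma-\ddot z)$, and $\mu\gamma=m_Lg$. The three final estimates therefore follow from Lemma 4 and (12). ∎

**Remark 4.** If the path of the suspension point is prescribed in place of the thrust, as for a crane, then (1) holds with $\beta[\boldsymbol p^\top,1]^\top=\ddot{\boldsymbol x}_Q+g\boldsymbol e_3$ and $\mu=m_L$. The results carry over with $\gamma=g$, provided that $\boldsymbol p\in C^1$ and $\beta$ lies between positive constants.

## 6. Case Study

### 6.1 A Polynomial Transfer

The numbers below are evaluations of the formulas above, not simulations. Take the parameters of the first test in [7]: $m_Q=5$ kg, $m_L=2$ kg and $L_0=1.8$ m. The usual seventh-degree rest-to-rest trajectory along a horizontal line has the shape
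$$
P(x)=x^2(1-x)^2(1-2x).
$$
It is analytic and of accelerate–brake type. By Corollary 1, an ideal winch can cancel its swing if and only if $T>T_\star\approx1.02$ s, whatever the distance. The bound of Remark 3 for a constant drop is about $2.27$ s.

Here $P''(0)=2$, $P''(1)=-2$ and $\int_0^1|P'|\,dx=4/(25\sqrt5)$. Integrating (11) by parts and applying Theorem 3 gives
$$
\frac{\Delta_T}{L_0}=\frac{25\sqrt5\,\pi}{4}\,\frac{|\cos(\omega T/2)|}{(\omega T)^2}+o(T^{-2}).
$$
At $T=20$ s the leading term of $\Delta_T$ is at most $2.6$ cm, again independently of the distance.

### 6.2 Discussion of Practical Implementation

Theorem 1 describes a limit of the model. Its construction brings the payload close to the height of the vehicle. It gives no upper bound on the tension or the cable length, and no prescribed clearance from the airframe. The impossibility statements of Theorem 2 remain valid under any additional hardware limits.

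The commands of Theorem 3 are much milder. For bounded $\bar p$, the cable length and tension differ by $o(1/T)$ from the quasi-static values $L_0\sqrt{1+\|\boldsymbol p\|^2}$ and $m_Lg\sqrt{1+\|\boldsymbol p\|^2}$. The stroke $\Delta_T$ refers to the drop, so it excludes the cable paid out merely to keep a tilted payload at its height. The theorem is asymptotic and does not specify how large $T$ must be for a given winch.

Both constructions are open-loop. They assume known masses, a massless cable attached at the multirotor's center of mass, and no disturbances.

## 7. Conclusions

Under a prescribed upright rotor command, an ideal winch controls the entire swing if the thrust turns in two directions during the steering window, and it cannot do so when the window is empty. For analytic level transfers that accelerate and then brake, this gives the exact threshold $T_\star$. For slow level transfers of fixed shape, the least vertical stroke obeys a sharp law with constant $\pi/4$. The minimum duration under finite tension and clearance limits, and a feedback version of the small-stroke generator, remain open.

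## Appendix A. Continuity with Respect to the Winch Command

Let $u$ be a finite nonnegative measure on $[t_0,t_1]$ with no atoms at the ends, and let $F$ be bounded and measurable. The equation $\ddot x+ux=F$ with initial data $(x_0,v_0)$ means
$$
x(t)=x_0+v_0(t-t_0)+\int_{t_0}^{t}(t-s)\big(F(s)\,ds-x(s)\,u(ds)\big).
$$
Gronwall's inequality for measures gives uniqueness, together with a bound on $x$ that depends on $u$ only through its total mass.

If $u_n\to u$ weakly, the masses are bounded, so the solutions $x_n$ are uniformly bounded and equi-Lipschitz. Any uniform limit $x$ of a subsequence solves the equation for $u$, because $s\mapsto(t-s)_+x(s)$ is continuous. By the Arzelà–Ascoli theorem and uniqueness, $x_n\to x$ uniformly. The terminal velocities $v_0+\int F\,ds-\int x_n\,du_n$ converge as well.
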